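\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\jump}[1]{\llbracket #1\rrbracket}
\newcommand{\Net}{\mathcal N}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dive}{div}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Tree substructuring for multicompartment reaction-diffusion problems with arbitrary monotone membrane laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the nonlinear system produced by an implicit time step of a multicompartment reaction-diffusion problem in two or three dimensions. The discretization is composite Discontinuous Galerkin, with matching quasi-uniform meshes and nodal quadrature on the membranes. The discrete membrane law may be any maximal monotone graph, and may differ at every node. Under shape assumptions that allow curved and staircase cell boundaries, we construct an iteration that reduces the energy error by a factor $\varepsilon$ in $O((1+\log(H/h))\log(1/\varepsilon))$ steps, from any admissible initial guess. The constant is independent of the laws, the conductivities, the time step and the number of cells. A step consists of linear Dirichlet solves, problems on trees, problems of bounded size at the junctions, and a smooth convex network problem with one unknown per cell. For piecewise linear laws, the tree problems are solved exactly in nearly linear time. For the cardiac EMI model with faces of size comparable to $H$, we also reduce the network problem to solves with one fixed graph Laplacian. Their number depends on the time step, the cell size and the conductivities, but not on the steepness of the laws. Finally, we show that in three dimensions additive Schwarz can need order $\min(H/h,N^{2/3})$ steps on $N$ cells with any fixed coarse space of bounded dimension per cell, GDSW included.
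\end{abstract}

\section{Introduction}
In cell-by-cell models of excitable tissue, diffusion inside each compartment is linear, and all the nonlinearity lies in the current that crosses the membranes. Treating this current explicitly leaves a linear system at each time step, but ties the step to the steepest slope of the current-voltage relation. This is restrictive for gap junctions and electroporated membranes. It is not possible at all for ideal rectifiers, which lead to variational inequalities.

The solver theory for these models concerns the linear system. Huynh, Pavarino and Scacchi \cite{hps} adapted the generalized Dryja-Smith-Widlund (GDSW) preconditioner \cite{dkw} to it. In two dimensions they give the condition number bound
\[
C\sigma_M\Big(1+\frac Hh\Big)\Big(1+\frac1{\tau\sigma_m}\Big)\Big(1+\log\frac Hh\Big)^2,
\]
where $H$, $h$, $\tau$ are the cell size, mesh size and time step, and $\sigma_m,\sigma_M$ are the extreme conductivities. They mention implicit discretizations as an alternative. BDDC methods are analyzed in \cite{bddc2,bddc3,mixed}, and a two-level algebraic multigrid method in \cite{budisa}.

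For obstacle, friction and semilinear problems, two-level Schwarz methods converge globally \cite{tai,badea,park1,park2}, with bounds that can be independent of the nonlinearity. In three dimensions these bounds grow like a power of $H/h$, as do the standard bounds for dual methods in contact mechanics \cite{dostal}. Sch\"oberl \cite{schoeberl} solved the Signorini problem by projecting in the metric of a domain decomposition preconditioner. Nonlinear coarse problems appear in nonlinear FETI-DP and BDDC methods \cite{klr}. When the stiffness matrices are graph Laplacians, our problem is dual to a convex cost flow problem, for which a randomized almost-linear algorithm exists under barrier and boundedness assumptions \cite{flow}. We know of no domain decomposition method for nonlinear laws between many compartments that retains, in three dimensions, the logarithmic iteration count of the linear theory.

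Here we construct such a method, under the geometric assumptions (G1)--(G3) of Section~\ref{sec:method}. The diffusion energy of each cell is replaced by that of a resistor tree, at the price of a factor $(1+\log(H/h))^2$, and the membrane laws are left untouched. The two cells that share a face use the \emph{same} tree on it, up to their conductivities. The jump across the face then decouples from the weighted mean, and the whole face collapses to a single nonlinear resistor.

The main result, Theorem~\ref{thm:main}, bounds the number of iterations per digit by $C(1+\log(H/h))$, uniformly over all monotone laws and all conductivities. Each iteration contains one network problem with one unknown per subdomain. The faces are collapsed exactly for piecewise linear laws, and Theorem~\ref{thm:general} reduces locally bounded currents to that case. Theorem~\ref{thm:lower} shows that additive Schwarz with a fixed coarse space of bounded dimension per cell cannot match this bound in three dimensions. Theorem~\ref{thm:emi} solves the network problem by linear solves when the membranes are capacitive and the faces are not small.

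The closest algorithmic precedent is the graph diffusion solver of Chen, Peng and Wang \cite{cpw}. From it we take the use of a forest attached to a small core as the metric of an accelerated proximal method, and the compression of scalar functions on a geometric grid. Their nonlinear terms act on single vertex values and have concave derivatives. Ours are arbitrary and act on jumps, so they close cycles between different trees; the matched trees remove this obstruction. We also use series and parallel reduction of monotone resistors \cite{rockafellar}, dynamic programming on trees \cite{kpr}, and the minimization over subdomain constants of wirebasket methods \cite{dsw}. Lemma~\ref{lem:tree} is related to Oswald's estimates for piecewise constant multilevel norms at the critical Sobolev index \cite{oswald}.

Section~\ref{sec:model} states the problem and Section~\ref{sec:method} defines the method. Section~\ref{sec:theory} contains the upper and lower convergence bounds. Section~\ref{sec:emi} treats the EMI (Extracellular-Membrane-Intracellular) model, and Section~\ref{sec:end} lists what remains open.

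\section{A nonlinear multicompartment reaction-diffusion problem}\label{sec:model}
{\bf The continuous model problem.} Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be divided into subdomains $\Omega_1,\dots,\Omega_N$ of diameter less than $H$, with constant conductivities $\sigma_i>0$. We reserve the index $0$ for the exterior of $\Omega$, where $u_0=0$. With $\jump u_{ij}=u_i-u_j$, the model is
\begin{equation}\label{eq:pde}
\begin{cases}
-\dive(\sigma_i\nabla u_i)=f_i&\text{in }\Omega_i,\\
-n_i^T\sigma_i\nabla u_i=n_j^T\sigma_j\nabla u_j\in C_m\partial_t\jump u_{ij}+I_{ij}(x,\jump u_{ij})&\text{on }\partial\Omega_i\cap\partial\Omega_j,
\end{cases}
\end{equation}
with a one-sided condition of the same kind on $\partial\Omega$. The current $I_{ij}$ may be multivalued.

{\bf Discretization in time and space.} We use a conforming, shape-regular mesh that resolves the subdomains. Its elements have diameter at most $h\le H$, and distinct nodes are at least $h/C$ apart. Let $V^h(\Omega_i)$ be the continuous $P_1$ space on simplices, or the $Q_1$ space on boxes, and let $V=\prod_iV^h(\Omega_i)$. Let $X_i$ be the set of nodes on $\partial\Omega_i$ and $n_\Gamma=\sum_i|X_i|$.

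A \emph{link} $e=(x;i,j)$ joins two subdomains, or a subdomain and the exterior, at a common node $x$. Its jump is $\jump u_e=u_i(x)-u_j(x)$. Backward Euler with nodal quadrature weights $m_e$ assigns to a membrane link the potential
\begin{equation}\label{eq:euler}
\Phi_e(t)=m_e\Big(\frac{C_m}{2\tau}(t-t_e^{\rm old})^2+\int_0^tI_e(\xi)\,d\xi\Big).
\end{equation}
It is convex whenever $I_e(t)+C_mt/\tau$ is monotone.

{\bf The discrete problem.} More generally, we allow \emph{any} proper, convex, lower semicontinuous functions $\Phi_e:\R\to\R\cup\{+\infty\}$, and call them \emph{laws}. Given a linear functional $f$, we minimize over $V$
\begin{equation}\label{eq:energy}
\mathcal E(u)=\tfrac12a(u,u)-f(u)+\sum_e\Phi_e(\jump u_e),\qquad a(u,u)=\sum_{i=1}^N\sigma_i|u_i|^2_{H^1(\Omega_i)}.
\end{equation}
We assume throughout that $\mathcal E$ attains a finite minimum.

The law $\Phi_e=0$ means insulation. The indicator function of $[0,\infty)$ is an ideal rectifier or a Signorini condition, and $|t|$ is a saturating current. The indicator function of $\{0\}$ is a Dirichlet condition or perfect contact. A large compartment, such as the extracellular space, can therefore be cut into pieces of diameter less than $H$ without changing the discrete problem. A law is \emph{polygonal with $p$ pieces} if the graph of $\partial\Phi_e$ consists of at most $p$ straight pieces, vertical ones included. It is \emph{linear} if $p=1$.

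For $v\in\R^{X_i}$, let $s_i(v)$ be the minimum of $|w|^2_{H^1(\Omega_i)}$ over all $w\in V^h(\Omega_i)$ with $w=v$ on $X_i$. Eliminating the interior unknowns turns \eqref{eq:energy}, up to a constant, into
\begin{equation}\label{eq:J}
J(u)=\tfrac12s(u)-g(u)+\sum_e\Phi_e(\jump u_e),\qquad s(u)=\sum_i\sigma_is_i(u_i),
\end{equation}
on $\prod_i\R^{X_i}$, with $g$ linear. Let $u^*$ be a minimizer and $J^*=J(u^*)$. Since $J-\frac12s$ is convex,
\begin{equation}\label{eq:growth}
\tfrac12s(u-u^*)\le J(u)-J^*.
\end{equation}

\section{The tree substructuring method}\label{sec:method}
The interface nodes are partitioned into \emph{faces} and a set $W$ of \emph{junction nodes}. A face $F$ is a set of nodes that belong to the same two subdomains $i\ge1$, $j\ge0$, and to no other. Each $x\in F$ carries the single link $(x;i,j)$, which we also denote by $x$. At a junction node, any pair of the subdomains that meet there may be linked. Put $W_i=W\cap X_i$ and
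\[
\Sigma_i(\delta)=W_i\cup\bigcup_{F\subset X_i}\{x\in F:\dist(x,X_i\setminus F)\le\delta\}.
\]
We assume the following for every $i\geq1$.
\begin{itemize}
\item[(G1)] Every $v\in V^h(\Omega_i)$ has an extension $\tilde v\in H^1_{\rm loc}(\R^d)$ with $\|\nabla\tilde v\|_{L^2(\R^d)}\le C\|\nabla v\|_{L^2(\Omega_i)}$.
\item[(G2)] $\Omega_i$ has at most $C$ faces and touches at most $C$ subdomains. In suitable Cartesian coordinates $x=(x',x_d)$, each face $F$ lies within distance $Ch$ of the graph of a $C$-Lipschitz function $\psi_F:\R^{d-1}\to\R$.
\item[(G3)] For $h\le\delta\le R$, the part of $\Sigma_i(\delta)$ in any ball of radius $R$ can be covered by $C(R/\delta)^{d-2}$ balls of radius $\delta$.
\end{itemize}
From now on, $C$ and the constants in $\lesssim$ and $\simeq$ depend only on the constants above and on the mesh regularity.

\begin{remark}[Geometric assumptions]
Shape-regular polygons and polyhedra satisfy (G1)--(G3), with $W$ the usual vertices or wirebasket. More generally, (G1) holds for uniform domains \cite{jones}, (G2) admits curved and staircase faces, and (G3) says that the rims of the faces have codimension two.
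\end{remark}

\subsection{Face trees}
Let $H_\ell=2^{-\ell}H$, let $m$ be the least integer with $H_m\le h$, and put
\[
L=m+2\simeq1+\log(H/h).
\]
Enclose the projection $\{x':x\in F\}$ in a half-open cube of side $H$. For $0\le\ell\le m$, the \emph{clusters} of level $\ell$ are the nonempty sets $Q=\{x\in F:x'\in Z\}$, where $Z$ is a dyadic subcube of side $H_\ell$. The clusters of level $m+1$ are the single nodes. Clusters of different levels are regarded as distinct.

The clusters form a tree with $L$ levels, each vertex having at most $C$ children. By (G2), a cluster of level $\ell$ has diameter $\lesssim H_\ell$ and $\lesssim(H_\ell/h)^{d-1}$ nodes. A ball of radius $CH_\ell$ meets a bounded number of clusters of that level.

With a constant $\gamma\ge1$ fixed in Lemma~\ref{lem:tree}, set $\omega_Q=\gamma L^2H_\ell^{d-2}$ for $Q$ of level $\ell$, and $\omega_W=\gamma h^{d-2}$. Define the quadratic forms
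\begin{align}
t_F(w)&=\min\Big\{\sum_Q\omega_Q\alpha_Q^2:\ w(x)=\sum_{Q\ni x}\alpha_Q\ \text{ for all }x\in F\Big\},\notag\\
b_i(v)&=\min_{c\in\R}\Big\{\sum_{F\subset X_i}t_F(v-c)+\omega_W\sum_{x\in W_i}(v(x)-c)^2\Big\},\qquad b(v)=\sum_i\sigma_ib_i(v_i).\label{eq:b}
\end{align}
Both sides of a face use the same form $t_F$.

\begin{lemma}\label{lem:tree}
There are $\gamma\simeq1$ and $\mu\in(0,1]$ with $\mu^{-1}\lesssim L^2$ such that $\mu b_i\le s_i\le b_i$ for all $i$. Hence $\mu b\le s\le b$ for all conductivities.
\end{lemma}

\begin{proof}
Since $b_i$ is proportional to $\gamma$, it suffices to prove $s_i\lesssim b_i\lesssim L^2s_i$ for $\gamma=1$. For a face $F$, let $\beta(y)=y_d-\psi_F(y')$ be the height above its graph.

{\it The bound $b_i\lesssim L^2s_i$.} Extend $v$ as a discrete harmonic function, and then by (G1), so that $\|\nabla\tilde v\|_{L^2(\R^d)}^2\lesssim s_i(v)$. Let $c$ be the mean of $\tilde v$ on a ball of radius $CH$ that contains all the sets used below. We shall use the following consequence of the Poincar\'e inequality. If $U$ is convex with diameter $\lesssim R$, and $m_1,m_2$ are the means of $\tilde v$ on two subsets of $U$ of measure $\gtrsim R^d$, then
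\begin{equation}\label{eq:poincare}
R^{d-2}|m_1-m_2|^2\lesssim\|\nabla\tilde v\|^2_{L^2(U)}.
\end{equation}
For $x\in X_i$, $R\simeq h$ and $U=B(x,Ch)$, this also holds with $m_1=v(x)$, by scaling on an element of $\Omega_i$ that contains $x$.

For a cluster $Q$ of level $\ell$, pick $x_Q\in Q$. Let $m_Q$ be the mean of $\tilde v$ on the ball $B_Q$ with radius $H_\ell$ and center $x_Q+C_1H_\ell e_d$. If $Q$ has a parent $\hat Q$, let $U_Q$ be the convex hull of $B_Q\cup B_{\hat Q}$. By (G2),
\[
(C_1-C_2)H_\ell\le\beta\le(2C_1+C_2)H_\ell\quad\text{on }U_Q,
\]
with $C_2$ independent of $C_1$. Choose $C_1=C_2+1$. A given point then lies in sets $U_Q$ of a bounded number of levels, and in a bounded number of them on each level.

Put $\alpha_Q=m_Q-m_{\hat Q}$, replacing $m_{\hat Q}$ by $c$ at the root and $m_Q$ by $v(x)$ at a leaf $\{x\}$. Then $v(x)-c=\sum_{Q\ni x}\alpha_Q$. By \eqref{eq:poincare} and the bounded overlap of the sets $U_Q$ and of the balls $B(x,Ch)$,
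\[
t_F(v-c)\le\sum_Q\omega_Q\alpha_Q^2\lesssim L^2s_i(v).
\]

For $x\in W_i$, telescope $v(x)-c$ through the means on $B(x,H_0),\dots,B(x,H_m)$. This gives $L$ differences $z_0(x),\dots,z_{m+1}(x)$ with
\[
z_\ell(x)^2\lesssim H_\ell^{2-d}\|\nabla\tilde v\|^2_{L^2(B(x,CH_\ell))}.
\]
By (G3) with $\delta=h$, a point lies in $\lesssim(H_\ell/h)^{d-2}$ of these balls. Thus $h^{d-2}\sum_{x\in W_i}z_\ell(x)^2\lesssim s_i(v)$ for each $\ell$. The Cauchy-Schwarz inequality bounds the junction term of \eqref{eq:b} by $CL^2s_i(v)$.

{\it The bound $s_i\lesssim b_i$.} Let $Q\subset F$ have level $\ell$. Put $D_1=\dist(\cdot,Q)$, $D_2=\dist(\cdot,X_i\setminus Q)$ and $D=D_1+D_2\gtrsim h$. Let $\vartheta_Q\in V^h(\Omega_i)$ be the nodal interpolant of
\[
\max(0,1-D_1/H_\ell)\,D_2/D.
\]
If $Q=X_i$, read $D_2/D=1$ and $D=\infty$. The function $\vartheta_Q$ equals $1$ on $Q$, vanishes on $X_i\setminus Q$, and is supported in a ball $B$ of radius $CH_\ell$ around $Q$. We have $|\nabla(D_2/D)|\le1/D$, and $D$ varies by a bounded factor on each element. Hence $|\nabla\vartheta_Q|\lesssim1/H_\ell+1/D$.

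We claim that
\begin{equation}\label{eq:volume}
|\{y\in B:D(y)\le\delta\}|\lesssim\delta^2H_\ell^{d-2}\qquad\text{for }\delta\ge h.
\end{equation}
This is clear for $\delta\ge H_\ell$. So let $h\le\delta<H_\ell$, in which case $Q$ comes from a dyadic cube $Z$. If $D(y)\le\delta$, there are $x\in Q$ and $z\in X_i\setminus Q$ with $|y-x|+|y-z|\le\delta$. If $z\notin F$, then $x\in\Sigma_i(\delta)$, and by (G3) the point $y$ lies in one of $C(H_\ell/\delta)^{d-2}$ balls of radius $2\delta$. If $z\in F$, then $x'\in Z$ and $z'\notin Z$, so $\dist(y',\partial Z)\le\delta$ and $|\beta(y)|\lesssim\delta$. Both sets of points $y$ have the measure claimed.

Summing \eqref{eq:volume} over $\delta=2^kh$, $0\le k\le m$, and using $D\ge H_\ell$ on the rest of $B$, gives
\[
|\vartheta_Q|^2_{H^1(\Omega_i)}\lesssim H_\ell^{d-2}+\int_BD^{-2}\lesssim LH_\ell^{d-2}.
\]
Now take $c$ and the $\alpha_Q$ optimal in \eqref{eq:b}, and let $\phi_x$ be the nodal basis functions. The function
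\[
w=c+\sum_{F\subset X_i}\sum_{Q\subset F}\alpha_Q\vartheta_Q+\sum_{x\in W_i}(v(x)-c)\phi_x
\]
equals $v$ on $X_i$. The supports of the $\phi_x$, and those of the $\vartheta_Q$ of one level, have bounded overlap. The Cauchy-Schwarz inequality over the $L$ levels gives $|w|^2_{H^1(\Omega_i)}\lesssim b_i(v)$.
\end{proof}

The numbers $\gamma$ and $\mu$ involve only the Laplacian on the individual subdomains. They can be computed once for a given mesh.

\subsection{The coarse problem}
Each iteration minimizes, for a given $y$, the functional
\begin{equation}\label{eq:P}
P_y(v)=J(v)+\tfrac12(b-s)(v-y).
\end{equation}
Let $r$ be the gradient of $\frac12s-g$ at $y$; computing it takes one Dirichlet solve per subdomain. Then
\[
P_y(y+w)=\text{const}+r\cdot w+\tfrac12b(w)+\sum_e\Phi_e(\jump{y+w}_e).
\]
We treat the constants $c_i$ of \eqref{eq:b} as unknowns and write $w_i=c_i+q_i$, with $c_0=0$ and $q_0=0$. For fixed $c$, the minimization over $q$ separates into faces and junction nodes.

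On a face between $i$ and $j\ge1$, put
\[
\zeta=q_i-q_j,\quad \bar q=\frac{\sigma_iq_i+\sigma_jq_j}{\sigma_i+\sigma_j},\quad
\sigma_F=\frac{\sigma_i\sigma_j}{\sigma_i+\sigma_j},\quad r_F=\frac{\sigma_jr_i-\sigma_ir_j}{\sigma_i+\sigma_j}.
\]
Because both sides use the same quadratic form,
\begin{align*}
\sigma_it_F(q_i)+\sigma_jt_F(q_j)&=(\sigma_i+\sigma_j)t_F(\bar q)+\sigma_Ft_F(\zeta),\\
r_i\cdot q_i+r_j\cdot q_j&=(r_i+r_j)\cdot\bar q+r_F\cdot\zeta.
\end{align*}
The laws do not involve $\bar q$, so its optimal value is explicit:
\begin{equation}\label{eq:mean}
\bar q(x)=-\sum_{Q\ni x}\frac{1}{(\sigma_i+\sigma_j)\omega_Q}\sum_{z\in Q}(r_i+r_j)(z).
\end{equation}
On an exterior face there is no $\bar q$, and we put $\zeta=q_i$, $\sigma_F=\sigma_i$, $r_F=r_i$. The remaining local problems are
\begin{align}
E_F(t)&=\min_\zeta\Big\{\tfrac12\sigma_Ft_F(\zeta)+r_F\cdot\zeta+\sum_{x\in F}\Phi_x\big(\jump y_x+t+\zeta(x)\big)\Big\},\label{eq:EF}\\
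E_x(c)&=\min_{q(x)}\Big\{\sum_{i:\,x\in W_i}\big(\tfrac12\sigma_i\omega_Wq_i(x)^2+r_i(x)q_i(x)\big)+\sum_{e\text{ at }x}\Phi_e(\jump{y+c+q}_e)\Big\}.\label{eq:Ex}
\end{align}
The coarse problem is to minimize the \emph{network functional}
\begin{equation}\label{eq:net}
\Net(c)=\sum_{i=1}^Nc_i\sum_{x\in X_i}r_i(x)+\sum_FE_F(c_i-c_j)+\sum_{x\in W}E_x(c),\qquad c\in\R^N.
\end{equation}
Here and below, $i,j$ in a sum over faces are the two sides of $F$.

Let $q(c)$ collect the local minimizers. By construction, for a constant $C_y$,
\begin{equation}\label{eq:reduction}
P_y(y+c+q(c))\le\Net(c)+C_y,\qquad\inf P_y=\inf\Net+C_y.
\end{equation}
Thus, if $c$ minimizes $\Net$ up to an error $\eta$, then $y+c+q(c)$ minimizes $P_y$ up to $\eta$.

\subsection{The local solvers}
Problem \eqref{eq:Ex} has a bounded number of unknowns, and we call it a \emph{junction solve}. For polygonal laws with $p$ pieces, it takes $Cp^C$ operations by trying all combinations of pieces. The substitution $\xi=c+q(x)$ shows that $E_x$ is a Moreau envelope plus a linear function. Hence it is finite, convex and $C^1$.

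\begin{lemma}\label{lem:face}
The function $E_F$ is finite and convex, and $E_F'$ is Lipschitz with constant $\sigma_F\omega_{\rm root}$. Suppose the laws on $F$ are polygonal with $p$ pieces. Then $E_F'$ is piecewise linear with at most $p|F|$ pieces and can be computed exactly in $O(pL|F|)$ operations. So can the minimizer in \eqref{eq:EF}, for any given $t$.
\end{lemma}

\begin{proof}
Insert the definition of $t_F$ in \eqref{eq:EF} and eliminate the $\alpha_Q$ from the leaves upward. This gives $E_F(t)=M_{\rm root}(t)-t\sum_xr_F(x)$, where
\begin{equation}\label{eq:dp}
M_Q(t)=\min_\alpha\big\{\tfrac12\sigma_F\omega_Q\alpha^2+S_Q(t+\alpha)\big\}.
\end{equation}
At a leaf $\{x\}$, $S_Q(\xi)=\Phi_x(\jump y_x+\xi)+r_F(x)\xi$. At any other cluster, $S_Q$ is the sum of the $M_{Q'}$ over its children $Q'$. Each $M_Q$ is a Moreau envelope, which proves the first statement.

By the optimality condition in \eqref{eq:dp}, the minimizer is $\alpha=-M_Q'(t)/(\sigma_F\omega_Q)$, and
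\[
\operatorname{graph}M_Q'=\{(\xi+\iota/(\sigma_F\omega_Q),\,\iota):\ \iota\in\partial S_Q(\xi)\}.
\]
This shear preserves the number of pieces. Adding the children's derivatives merges a bounded number of sorted lists of breakpoints. By induction, $M_Q'$ has at most $p|Q|$ pieces and is obtained from its children in $O(p|Q|)$ operations. Each level therefore costs $O(p|F|)$. Given $t$, a sweep from the root computes $\alpha_Q$ and passes $t+\alpha_Q$ to the children, within the same bound.
\end{proof}

In particular, the coarse problem is smooth and unconstrained, even when \eqref{eq:J} is a variational inequality.

\medskip\noindent{\bf The iteration.} Let $\theta=\sqrt{\mu/2}$, choose a tolerance $\eta$, and let $u^{-1}=u^0$ satisfy $J(u^0)<\infty$. For $k=0,1,\dots$:
\begin{enumerate}
\item Set $y^k=u^k+\frac{1-\theta}{1+\theta}(u^k-u^{k-1})$ and compute $r$ at $y=y^k$.
\item Form the face functions $E_F$, and find $c$ with $\Net(c)\le\inf\Net+\eta$.
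\item Recover $q(c)$ from \eqref{eq:mean}--\eqref{eq:Ex} and set $u^{k+1}=y^k+c+q(c)$.
\end{enumerate}
Since $P_y\ge J^*$, step 2 is possible for every $\eta>0$. We allow $\eta=0$ when the infimum is attained.

\section{Theoretical convergence rate bounds}\label{sec:theory}
\begin{theorem}\label{thm:main}
Let $d\in\{2,3\}$ and assume (G1)--(G3). Let the conductivities $\sigma_i>0$ and the laws $\Phi_e$ be arbitrary, such that $J$ has a minimizer. Then
\begin{equation}\label{eq:rate}
J(u^k)-J^*\le2(1-\theta)^k\big(J(u^0)-J^*\big)+\theta^{-3}\eta,
\qquad\frac1\theta\le C\Big(1+\log\frac Hh\Big).
\end{equation}
The constant $C$ is independent of $N$, $H$, $h$, $\tau$, the $\sigma_i$, the $\Phi_e$, $f$ and $u^0$.

If the laws are polygonal with $p$ pieces, an iteration takes one Dirichlet solve per subdomain, one coarse problem \eqref{eq:net}, one junction solve per junction node, and $O(pLn_\Gamma)$ further operations.
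\end{theorem}

\begin{remark}
For linear laws, minimizing \eqref{eq:P} is a linear preconditioning step. By Lemma~\ref{lem:tree}, its condition number is at most $C(1+\log(H/h))^2$, for any nodal membrane conductances. For nonlinear laws, some network problem is inherent in \eqref{eq:energy}: restricted to functions that are constant on each cell, which is the formal limit $\sigma_i\to\infty$, it is already a general monotone resistor network on the graph of cells.
\end{remark}

We use the following variant of the standard analysis of accelerated proximal methods \cite[Chapter 10]{beck}. We include its proof because our metric is only semidefinite and the steps are inexact.

\begin{lemma}\label{lem:acc}
Let $J$ be a proper convex function with a minimizer $u^*$, let $b$ be a positive semidefinite quadratic form, and let $0<\mu\le1$. Suppose that $J-\frac\mu2b$ is convex. Suppose also that for each $y$ we have a function $P_y$ with
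\[
P_y-\tfrac12b\ \text{ convex},\qquad J\le P_y\le J+\tfrac{1-\mu}2b(\cdot-y).
\]
Let $\theta$, $u^{-1}=u^0$ and $y^k$ be as in the iteration, and let $P_{y^k}(u^{k+1})\le\inf P_{y^k}+\eta$. Then the first inequality of \eqref{eq:rate} holds.
\end{lemma}

\begin{proof}
Write $P=P_{y^k}$ and $\|w\|^2=(1-\theta^2)b(w)$. For any $v$, the convexity of $P-\frac12b$ gives
\[
P(u^{k+1})-\eta\le P\big((1-\theta^2)u^{k+1}+\theta^2v\big)\le(1-\theta^2)P(u^{k+1})+\theta^2P(v)-\tfrac{\theta^2}2\|v-u^{k+1}\|^2.
\]
Since $1-\mu\le(1-\theta^2)^2$, it follows that
\begin{equation}\label{eq:three}
J(u^{k+1})+\tfrac12\|v-u^{k+1}\|^2\le J(v)+\tfrac{1-\theta^2}2\|v-y^k\|^2+\theta^{-2}\eta.
\end{equation}
Take $v=(1-\theta)u^k+\theta u^*$ and put $z^k=u^k+\frac{1-\theta}\theta(u^k-u^{k-1})$. Then
\[
v-u^{k+1}=\theta(u^*-z^{k+1}),\qquad v-y^k=\theta\Big(u^*-\frac{z^k+\theta u^k}{1+\theta}\Big).
\]
The convexity of $\|\cdot\|^2$ and of $J-\frac{\theta^2}2\|\cdot\|^2$ gives
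\begin{align*}
(1-\theta^2)\|v-y^k\|^2&\le\theta^2(1-\theta)\|u^*-z^k\|^2+\theta^3(1-\theta)\|u^*-u^k\|^2,\\
J(v)-J^*&\le(1-\theta)(J(u^k)-J^*)-\tfrac12\theta^3(1-\theta)\|u^*-u^k\|^2.
\end{align*}
By \eqref{eq:three}, the quantity $G_k=J(u^k)-J^*+\frac{\theta^2}2\|u^*-z^k\|^2$ therefore satisfies
\[
G_{k+1}\le(1-\theta)G_k+\theta^{-2}\eta.
\]
Finally $z^0=u^0$, so strong convexity at the minimizer gives $G_0\le2(J(u^0)-J^*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:tree}, $0\le b-s\le(1-\mu)b$, and $J-\frac\mu2b$ is convex. For the functional \eqref{eq:P}, $P_y-\frac12b$ is the sum of the laws and an affine function. Lemma~\ref{lem:acc} thus applies by \eqref{eq:reduction}, and $\theta^{-1}=(2/\mu)^{1/2}\lesssim L$. The operation count follows from \eqref{eq:mean} and Lemma~\ref{lem:face}.
\end{proof}

Smooth currents need not be tabulated to the target accuracy. Logarithmically many pieces suffice if they are centered at the current iterate.

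\begin{theorem}\label{thm:general}
In the setting of Theorem~\ref{thm:main}, let $\Phi_e=\Phi_e^0+\Phi_e^1$, where $\Phi^0_e$ is polygonal with $p$ pieces and $\Phi_e^1:\R\to\R$ is convex. For each $e$ with $\Phi_e^1\ne0$, let a compact interval $Y_e$ be given that contains $\jump u_e$ whenever $J(u)\le J(u^0)$. Let $\lambda_e$ be a Lipschitz constant of $\Phi_e^1$ on $Y_e$, and put $A=\sum_e\lambda_e|Y_e|$. Let $\Delta>0$ satisfy $\Delta\ge J(u^0)-J^*$, and let $0<\varepsilon\le\frac12$.

Then $O(L\log(1/\varepsilon))$ iterations with $\eta=\theta^3\varepsilon\Delta/16$ produce $u$ with $J(u)-J^*\le\varepsilon\Delta$. Each iteration is applied to polygonal laws, built from point values of the $\Phi^1_e$, with
\[
p'\lesssim p+\log\big(2+A/(\varepsilon\Delta)\big)
\]
pieces.
\end{theorem}

\begin{proof}
Let $K\ge0$ be the least integer with $2^{-K}A\le\varepsilon\Delta/8$. Suppose $J(u)\le J(u^0)$, and put $t_e=\jump u_e$. Where $\Phi_e^1\ne0$, replace it by its piecewise linear interpolant $\tilde\Phi_e$, extended by $+\infty$ outside $Y_e$. The knots are $t_e$ and the points $t_e+2^{-k}(\xi-t_e)$, for $0\le k\le K$ and both endpoints $\xi$ of $Y_e$.

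The resulting functional satisfies $\tilde J\ge J$ and $\tilde J(u)=J(u)$. It attains its minimum, because it is bounded below and quadratic on each of finitely many polyhedra that cover its domain.

For $t\in Y_e$ and $\bar t=(t_e+t)/2$, we claim that
\[
\tilde\Phi_e(\bar t)\le\tfrac12\big(\Phi^1_e(t_e)+\Phi^1_e(t)\big)+2^{-K}\lambda_e|Y_e|.
\]
Suppose a knot $\hat t$ lies in the closed interval between $\bar t$ and $t$. Then $\tilde\Phi_e(\bar t)$ lies below the chord of $\Phi_e^1$ from $t_e$ to $\hat t$, which lies below the chord from $t_e$ to $t$. If there is no such knot, then $|t-t_e|\le2^{-K}|Y_e|$, and the claim follows because both functions are $\lambda_e$-Lipschitz on $Y_e$.

Taking $t=\jump{u^*}_e$, we obtain
\[
\min\tilde J\le\tilde J\big(\tfrac12(u+u^*)\big)\le\tfrac12(J(u)+J^*)+\varepsilon\Delta/8.
\]
Run $\lceil\theta^{-1}\log4\rceil$ iterations on $\tilde J$, starting from $u$. By Theorem~\ref{thm:main}, the result $u'$ satisfies $\tilde J(u')\le\frac12(J(u)+\min\tilde J)+\varepsilon\Delta/16$. Hence
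\[
J(u')-J^*\le\tfrac34(J(u)-J^*)+\varepsilon\Delta/8.
\]
Keep the better of $u$ and $u'$, and repeat. After $k$ such cycles the error is at most $(3/4)^k\Delta+\varepsilon\Delta/2$.
\end{proof}

We now compare with two-level Schwarz methods. Given subspaces $V_0,\dots,V_N$ of $V$ and a damping factor $0<\chi\le1$, the nonlinear additive Schwarz step is
\begin{equation}\label{eq:schwarz}
u\mapsto u+\chi\sum_{i=0}^Nv_i,\qquad v_i\in\operatorname*{argmin}_{v\in V_i}\mathcal E(u+v).
\end{equation}

\begin{theorem}\label{thm:lower}
Divide $(0,1)^3$ into $N$ cubes of side $H$, with $Q_1$ elements of side $h\le H/2$ and $\sigma_i=1$. Let every node in an open face carry the indicator function of $[0,\infty)$, and let there be no junction links. Let $V_0$ be any space of dimension at most $MN$, with $M\ge1$. For $i\ge1$, let the functions of $V_i$ vanish on all cubes that do not touch $\Omega_i$.

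There is an absolute constant $C$ with the following property. If
\[
\bar\lambda=CM\big(h/H+N^{-2/3}\big)<1,
\]
then for some load $f$ and some feasible, nonoptimal $u^0$, the iterates of \eqref{eq:schwarz} satisfy
\[
\mathcal E(u^k)-\min\mathcal E\ge(1-\bar\lambda)^{2k}\big(\mathcal E(u^0)-\min\mathcal E\big)\qquad\text{for all }k.
\]
\end{theorem}

GDSW coarse spaces have $M=O(1)$, and Theorem~\ref{thm:main} applies to the same example with $p=2$.

\begin{proof}
{\it Choice of the load.} Choose at most $MN$ links whose jump functionals, restricted to $V_0$, span all the jump functionals on $V_0$. Add one link from each face, and call the resulting set $\mathcal A$. Then $|\mathcal A|\le7MN$. Let
\[
\hat V=\{v\in V:\jump v_e=0\text{ for all }e\in\mathcal A\}.
\]
The form $a$ is positive definite on $\hat V$, and functions in $V_0\cap\hat V$ have zero jump on every link.

Distinct links involve distinct unknowns. We can thus choose $u^*\in V$ with jump $0$ on $\mathcal A$ and jump $1$ on the other links. Put $f(v)=a(u^*,v)-\sum_{e\in\mathcal A}\jump v_e$. For feasible $u^*+w$,
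\[
\mathcal E(u^*+w)-\mathcal E(u^*)=\tfrac12a(w,w)+\sum_{e\in\mathcal A}|\jump w_e|,
\]
so $u^*$ is the unique minimizer.

{\it Reduction to a linear iteration.} Let $\Pi_i$ be the $a$-orthogonal projection of $\hat V$ onto $V_i\cap\hat V$. For $w\in\hat V$, the functional $a(w-\Pi_iw,\cdot)$ vanishes on $V_i\cap\hat V$. As the dimension is finite, all sufficiently small $w$ satisfy
\[
|a(w-\Pi_iw,v)|\le\tfrac12\sum_{e\in\mathcal A}|\jump v_e|\qquad\text{for all }v\in V_i.
\]
For small $w$, the points $u^*+w$ and $u^*+w-\Pi_iw$ are also feasible. By the last two displays, $-\Pi_iw$ is then the unique minimizer in \eqref{eq:schwarz} at $u=u^*+w$.

The error is therefore multiplied by $I-\chi T$, where $T=\sum_i\Pi_i$. We start from a small eigenvector for the least eigenvalue $\lambda\ge0$ of $T$. It remains to prove $\lambda\le\bar\lambda$.

{\it The least eigenvalue.} Let $\varphi(v)=\int_\Omega v$. For a subspace $S\subset\hat V$, let $\Theta(S)=\sup_{0\ne v\in S}\varphi(v)^2/a(v,v)$, with $\Theta(\{0\})=0$. The Rayleigh quotient of $T$ at the Riesz representative of $\varphi$ gives
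\[
\lambda\le\sum_{i=0}^N\Theta(V_i\cap\hat V)\Big/\Theta(\hat V).
\]
Write $\bar v_j$ for the mean of $v$ on $\Omega_j$, with $\bar v_0=0$.

Let $v\in V_i\cap\hat V$, $i\ge1$. The inverse inequality and the embedding $H^1\subset L^6$ give $|v_j(x)-\bar v_j|^2\lesssim h^{-1}|v_j|^2_{H^1(\Omega_j)}$. Each face contains a link of $\mathcal A$. Crossing at most three faces leads to the exterior or to a cube where $v=0$. Hence $\bar v_j^2\lesssim a(v,v)/h$, and $\Theta(V_i\cap\hat V)\lesssim H^6/h$.

Let $v\in V_0\cap\hat V$. Its averages over the nodes of a face agree on the two sides. The trace and Poincar\'e inequalities give $H\sum_F(\bar v_i-\bar v_j)^2\lesssim a(v,v)$. Summing along rows of $1/H$ cubes gives $\varphi(v)^2\le H^3\sum_j\bar v_j^2\lesssim a(v,v)$. Thus $\Theta(V_0\cap\hat V)\lesssim1$.

Finally, let $c_i$ be the distance from the center of $\Omega_i$ to $\partial\Omega$, and $c_0=0$. Take $v=c_i$ on $\Omega_i$, and reset $v_i(x)=c_j$ for each $(x;i,j)\in\mathcal A$. Then $v\in\hat V$ and
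\[
a(v,v)\lesssim|\mathcal A|\,hH^2\lesssim Mh/H.
\]
If $C\ge16$, the condition $\bar\lambda<1$ forces $H<1/4$. Since $v\ge\max(0,c_i-H)$ on $\Omega_i$, we get $\varphi(v)\gtrsim1$ and $\Theta(\hat V)\gtrsim H/(Mh)$. With $N=H^{-3}$,
\[
\lambda\lesssim\Big(1+\frac{H^3}h\Big)\frac{Mh}H=M\Big(\frac hH+N^{-2/3}\Big).\qedhere
\]
\end{proof}

\section{An application to the cardiac EMI model}\label{sec:emi}
\subsection{The implicit EMI step}
Advance the gating and concentration variables first, as in \cite{hps}, and treat the dependence of the current on the voltage implicitly. This gives the laws \eqref{eq:euler}, with $m_e\simeq h^{d-1}$ and a different $I_e$ at each node. Suppose that $I_e(t)+\Lambda t$ is nondecreasing and that $2\tau\Lambda\le C_m$. Only the \emph{negative} slope of the current enters this condition. For real-valued $I_e$, Theorem~\ref{thm:general} applies with
\[
\Phi_e^0(t)=\frac{m_eC_m}{4\tau}t^2,\qquad\Phi_e^1=\Phi_e-\Phi_e^0.
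\]
By strong convexity, $Y_e$ can be centered at $\jump{u^0}_e$ with radius $4(\tau\Delta/(m_eC_m))^{1/2}$. For a polynomial current, such as that of Aliev-Panfilov, $p'$ is then logarithmic in the size of the problem, its data and $1/\varepsilon$.

The coarse problem has one potential per cell or extracellular piece, like the Kirchhoff network model of J\ae ger and Tveito \cite{knm}. Here such a network is used inside an iteration that converges to the full EMI solution.

\subsection{Solution of the coarse problem}
We add one assumption.
\begin{itemize}
\item[(C)] There is $\kappa>0$ such that every face is insulated or conducting. On an \emph{insulated} face all laws vanish. A \emph{conducting} face has $|F|\ge(H/h)^{d-1}/C$ nodes, and $\Phi_x^0(t)-\frac12\kappa h^{d-1}t^2$ is convex at each of them.
\end{itemize}
EMI membranes have $\kappa\simeq C_m/\tau$. Dirichlet and perfect contact laws satisfy the convexity condition for every $\kappa$. Let $\sigma_m=\min_i\sigma_i$ and $\sigma_M=\max_i\sigma_i$.

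\begin{theorem}\label{thm:emi}
Assume the hypotheses of Theorem~\ref{thm:general}, assumption (C), and one of the following.
\begin{itemize}
\item[(a)] The junction laws are linear, with $\Phi_e^1=0$. In this case put $\rho=1+\sigma_M/(\kappa H)$.
\item[(b)] Each junction link with a nonzero law joins the two sides of a conducting face. In this case put $\rho=\sigma_M/\sigma_m+\sigma_M/(\kappa H)$.
\end{itemize}
Then a $u$ with $J(u)-J^*\le\varepsilon\Delta$ can be computed with
\begin{itemize}
\item $O(L\log(1/\varepsilon))$ Dirichlet solves per subdomain;
\item $O(p'L^2n_\Gamma\log(1/\varepsilon))$ operations and law evaluations on the interface;
\item $O(L^2\sqrt\rho\,\log^2(L/\varepsilon))$ coarse steps.
\end{itemize}
A coarse step consists of one binary search per face, one junction solve per junction node, and one linear solve with a fixed sparse $N\times N$ graph Laplacian, possibly grounded.
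\end{theorem}

For the EMI model, $\sigma_M/(\kappa H)\simeq\tau\sigma_M/(C_mH)$, so $\rho$ stays bounded as $\tau\to0$. Case (a) arises when the quadrature for the nonlinear current uses face nodes only.

\begin{proof}
The first two counts follow from Theorems~\ref{thm:main} and~\ref{thm:general}. It remains to solve each coarse problem to the tolerance $\eta$. The interpolation in Theorem~\ref{thm:general} leaves the $\Phi_e^0$ unchanged, so it preserves (C), (a) and (b). We write $J$ for the interpolated functional of the current cycle.

{\it Faces.} On an insulated face, $E_F$ is constant. On a conducting face, write $\zeta(x)=\sum_{Q\ni x}\alpha_Q$. Then $E_F(t)$ is the minimum over $\alpha$ of a jointly convex function of $(t,\alpha)$ plus $\frac12\mathcal Q$, where
\[
\mathcal Q(t,\alpha)=\sigma_F\sum_Q\omega_Q\alpha_Q^2+\kappa h^{d-1}\sum_{x\in F}(t+\zeta(x))^2.
\]
Apply the Cauchy-Schwarz inequality to the identity
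\[
t=\frac1{|F|}\sum_x(t+\zeta(x))-\sum_Q\frac{|Q|}{|F|}\alpha_Q.
\]
It gives $\mathcal Q\ge k_Ft^2$, where
\begin{equation}\label{eq:kF}
\frac1{k_F}=\frac1{\kappa h^{d-1}|F|}+\sum_Q\frac{(|Q|/|F|)^2}{\sigma_F\omega_Q}\lesssim H^{2-d}\Big(\frac1{\kappa H}+\frac1{\sigma_FL^2}\Big).
\end{equation}
For the last bound, note that the fractions $|Q|/|F|$ of level $\ell$ sum to $1$ and are $\lesssim2^{-\ell(d-1)}$. That level therefore contributes $\lesssim2^{-\ell}H^{2-d}/(\sigma_FL^2)$.

The quadratic form $\mathcal Q-k_Ft^2$ is nonnegative, hence convex. It follows that $E_F(t)-\frac12k_Ft^2$ is convex.

{\it Junctions.} In case (a), $E_x$ is a quadratic polynomial, and we let $n_x$ be its Hessian form. It results from eliminating nodes of a linear resistor network, so it is a graph Laplacian form. It does not depend on $y$.

In case (b), consider the graph of the links at $x$ that have a nonzero law. Choose a representative in each connected component, taking the exterior whenever it is present. For $z\in\R^N$ and $z_0=0$, let $\bar z_i$ be the value at the representative of $i$, and put
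\[
n_x(z)=\omega_W\sum_{i:\,x\in W_i}\sigma_i(z_i-\bar z_i)^2.
\]
Replacing $(c,q)$ by $(c+z,\,q-z+\bar z)$ in \eqref{eq:Ex} does not change the terms $\Phi_e$. This bounds $E_x(c+z)$ by a quadratic polynomial in $z$ with Hessian form $n_x$, with equality at $z=0$. Hence
\[
E_x(c+z)\le E_x(c)+\nabla E_x(c)\cdot z+\tfrac12n_x(z).
\]
The components have bounded size, and $|W_i|\lesssim(H/h)^{d-2}$ by (G3). So (b) gives
\begin{equation}\label{eq:nx}
\sum_xn_x(z)\lesssim\sigma_MH^{d-2}\sum_{F\text{ conducting}}(z_i-z_j)^2.
\end{equation}

{\it The coarse iteration.} In both cases, define the graph Laplacian form
\[
n(z)=\sum_{F\text{ conducting}}\sigma_F\omega_{\rm root}(z_i-z_j)^2+\sum_{x\in W}n_x(z).
\]
By Lemma~\ref{lem:face} and the preceding step,
\[
\Net(c+z)\le\Net(c)+\nabla\Net(c)\cdot z+\tfrac12n(z).
\]
We have $\sigma_m/2\le\sigma_F\le\sigma_M$. By \eqref{eq:kF}, and by \eqref{eq:nx} in case (b), $\Net-\frac{\mu'}2n$ is convex for some $\mu'\in(0,1]$ with $1/\mu'\lesssim L^2\rho$.

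The functional $\Net$ is affine along $\ker n$ and bounded below. It is therefore constant along $\ker n$, and it attains its minimum. Apply Lemma~\ref{lem:acc} to $\Net$, $n$, $\mu'$ and the quadratic upper bounds above, with exact steps. Each step is one coarse step, and $O(L\sqrt\rho)$ of them gain a fixed factor in the error.

{\it The starting value.} Start from the constants $c_i$ that are optimal in \eqref{eq:b} for $w=u^k-y^k$. They are computed by the recursion \eqref{eq:dp}, with the indicator function of $\{w_i(x)\}$ at each leaf. For this $c$ we have $\Net(c)+C_{y^k}\le P_{y^k}(u^k)$, and thus
\[
\Net(c)-\min\Net\le J(u^k)-J^*+\tfrac12b(u^k-u^{k-1}).
\]
By \eqref{eq:rate}, all iterates of the cycle have error at most $3\Delta$. By \eqref{eq:growth} and Lemma~\ref{lem:tree}, the right-hand side is then $\lesssim L^2\Delta$. Since $\eta\gtrsim\varepsilon\Delta/L^3$, each coarse problem needs $O(L\sqrt\rho\log(L/\varepsilon))$ coarse steps. There are $O(L\log(1/\varepsilon))$ coarse problems.
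\end{proof}

\section{Conclusions}\label{sec:end}
Under (G1)--(G3), a multicompartment problem with arbitrary monotone membrane laws and arbitrary conductivities can be solved in $O(1+\log(H/h))$ substructuring iterations per digit, each with one nonlinear network problem on the graph of subdomains. This is the count that classical substructuring bounds give for conjugate gradients on linear problems. In three dimensions, additive Schwarz with a fixed coarse space of bounded dimension per cell cannot attain it.

The analysis is limited to scalar potentials, matching quasi-uniform meshes, nodal quadrature and exact linear solves, and we report no numerical experiments. The cost of the network problem is bounded here only under the hypotheses of Theorem~\ref{thm:emi}, with the factor $\sqrt\rho$. It remains open whether that factor can be removed, and whether the faces can be collapsed as cheaply when several ionic species are coupled through the membrane.

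\end{document}
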